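# Proportional Rankings with Candidate Qualities: The Optimal Factor for Justified Representation Is $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer, Dong, Kreisel, and Utke recently extended justified representation (JR) to elections in which candidates carry quality scores. Their axioms concern a committee of known size, but search and shortlisting often require a ranking that can be cut off anywhere. We ask how proportional such a ranking can be. Without qualities, all prefixes can satisfy JR at once. With qualities they cannot, and we determine the loss exactly. A deterministic polynomial-time rule outputs a ranking whose first $\lfloor ek\rfloor$ positions meet all threshold-JR and value-JR demands of a size-$k$ committee, for every $k$ simultaneously. No constant smaller than $e\approx 2.718$ is possible, even in expectation for a lottery over rankings. The same constant is optimal for Rank-JR with ranked ballots. For the stronger axioms threshold-PJR and value-EJR, we show that $e$ is optimal for lotteries, and that the optimal factor for a single ranking lies between $e$ and $4$.

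## 1 Introduction

A selection often has to be made before its size is known. A search engine cannot tell how far a user will scroll, a hiring panel interviews until its time runs out, and a funder works down a reserve list as money becomes available. In each case the outcome is a ranking, and any of its prefixes may become the selected set. If the selection should represent a population of voters, then every prefix should.

In these applications, candidates also differ in relevance or merit. Boehmer et al. [4] model this by giving each candidate a quality score. Their axiom *threshold-JR* says that if $n/k$ of the $n$ voters agree on a candidate, then one of them must approve a member of the size-$k$ committee whose quality is at least as high. Their weaker axiom *value-JR* lets several weaker representatives add up to the required quality. Both are easy to satisfy for any single $k$.

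Satisfying them for all $k$ is a different matter. As $k$ grows, smaller groups become entitled to a seat, and smaller groups may agree on better candidates. A candidate who serves her supporters in a short prefix may therefore be too weak for them in a longer one, while she continues to occupy a position. This cannot happen for standard JR, where a voter who is represented once stays represented. In this paper, we determine how many positions a ranking must lose to this effect.

### 1.1 Our Contributions

We say that a ranking has *stretch* at most $\alpha$ if, for every $k$, its first $\lfloor\alpha k\rfloor$ positions meet all demands that voters have on a committee of size $k$. Table 1 summarizes the optimal worst-case values.

In Section 3, we introduce the *slot rule*. It runs in polynomial time, uses only the order of the quality scores, and has stretch at most $e$ for threshold-JR and value-JR (Theorem 3.5). There is no additive error, and the guarantee holds even for the Droop quota. In terms of group sizes, every prefix of length $t$ represents all groups of at least $en/t$ voters who agree on a candidate. The rule also gives stretch $e$ for Rank-JR.

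In Section 4, we show that $e$ is optimal, even for lotteries over rankings (Theorem 4.2). The problem is related to online bidding, where deterministic strategies cannot beat $4$ and randomization is needed to reach $e$. For JR, a single ranking already attains the randomized bound.

In Section 5, we consider the stronger axioms. Standard bidding strategies give stretch $4$ for a single ranking and the optimal value $e$ for lotteries. An extension of the slot rule gets arbitrarily close to $e$ for the value-EJR demands of groups that form a sufficiently small fraction of the electorate. We do not determine the optimal stretch of a single ranking for the unrestricted PJR and EJR axioms.

| Notion | Single ranking | Lottery |
|---|---|---|
| threshold-JR, value-JR, reciprocal threshold-JR, Rank-JR | $e$ | $e$ |
| threshold-PJR, threshold-PJR+, value-PJR, value-EJR | between $e$ and $4$ | $e$ |

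*Table 1: Optimal worst-case stretch.*

### 1.2 Related Work

Proportional rankings for approval ballots were introduced by Skowron et al. [11], and they correspond to committee monotone voting rules. Sequential Phragmén gives a ranking all of whose prefixes satisfy PJR, and hence JR [5]. Boehmer et al. [4] study quality-aware proportionality for a fixed committee size only.

The closest earlier result concerns ranked ballots. Aziz et al. [2] show that proportionality for solid coalitions is compatible with committee monotonicity, whereas Rank-JR, the weakest of the rank-based notions of Brill and Peters [6], is not [2, Theorem 7.2]. We turn this incompatibility into a tight bound. Micha and Kizilkaya [10] avoid the incompatibility by tying the rank cutoff to the length of the prefix, whereas we keep all cutoffs. Haghtalab et al. [8] construct rankings that approximately satisfy a stability notion for ranked preferences. To our knowledge, the optimal factor was not known for any notion in Table 1.

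Concatenating solutions of geometrically growing size is a standard tool of incremental optimization [7, 9]. Chrobak et al. [7] formulate it as online bidding, with optimal ratios $4$ (deterministic) and $e$ (randomized). Proposition 5.1 is a direct application of this technique. Our lower bound adapts the weighting argument for randomized bidding, with a uniformly random voter as the bidder. The slot rule does not concatenate committees. Its analysis applies the disjointness argument behind greedy JR rules [1] to intervals of positions.

## 2 Model

Let $V$ be a set of $n$ voters and $C$ a set of $m$ candidates, and write $[x]=\{1,\dots,x\}$. Voter $i$ approves $A_i\subseteq C$, and $V[c]$ is the set of supporters of $c$. Each candidate has a quality $h_c\in(0,1]$. An *instance* consists of the approvals and the qualities, without a committee size.

For $X\subseteq C$, let $h(X)$ be its total quality, $h(X\mid\ell)$ the total quality of its $\ell$ best members, and $X^{\ge\tau}$ the set of its members of quality at least $\tau$. For $S\subseteq V$, let $C_{\cap S}=\bigcap_{i\in S}A_i$ and $C_{\cup S}=\bigcup_{i\in S}A_i$.

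**Proportionality Notions.** Fix $k$. For $\ell\in[k]$, a group $S$ is *$\ell$-large* if $|S|\ge \ell n/k$, and *$\ell$-cohesive* if in addition $|C_{\cap S}|\ge\ell$. We use the axioms of [4], but apply them to sets $W\subseteq C$ of any size. We say that $W$ *meets the demands for $k$* if the corresponding condition holds.

- *Threshold-JR:* $C_{\cup S}\cap W^{\ge h_c}\neq\emptyset$ for every $c\in C$ and every $1$-large $S\subseteq V[c]$.
- *Reciprocal threshold-JR:* the same, but only for groups with $|S|\ge n/(kh_c)$.
- *Threshold-PJR:* $|C_{\cup S}\cap W^{\ge\tau}|\ge\ell$ for every $\tau$ and every $\ell$-large $S$ with $|C_{\cap S}^{\ge\tau}|\ge\ell$.
- *Threshold-PJR+:* $|C_{\cup S}\cap W^{\ge h_c}|\ge\ell$ for every $c\notin W$ and every $\ell$-large $S\subseteq V[c]$.
- *Value-PJR:* $h(C_{\cup S}\cap W)\ge h(C_{\cap S}\mid\ell)$ for every $\ell$-cohesive $S$. *Value-JR* is the case $\ell=1$.
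- *Value-EJR:* $\max_{i\in S}h(A_i\cap W)\ge h(C_{\cap S}\mid\ell)$ for every $\ell$-cohesive $S$.

Each condition holds for $W=C$ and is preserved when $W$ grows or $k$ decreases. Threshold-JR implies value-JR and reciprocal threshold-JR. We omit threshold-EJR, which can be unsatisfiable for a single $k$ [4].

**Rankings.** For a ranking $\pi$ of $C$, let $\pi[t]$ be the set of its first $t$ candidates, with $\pi[t]=C$ for $t\ge m$. For a notion $\mathcal X$, let $d_{\mathcal X}(\pi,k)$ be the least $t$ such that $\pi[t]$ meets the $\mathcal X$-demands for $k$.

**Definition 2.1.** The *stretch* of $\pi$ for $\mathcal X$ is $\max_{k\in[m]}d_{\mathcal X}(\pi,k)/k$. The stretch of a lottery over rankings is $\max_{k\in[m]}\mathbb E[d_{\mathcal X}(\pi,k)]/k$.

## 3 Designing a Proportional Ranking Rule

We first observe that two distinct qualities suffice to rule out stretch $1$. This parallels the incompatibility for Rank-JR in [2].

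**Example 3.1.** There are four voters. Each voter $i$ is the only supporter of a candidate $a_i$ of quality $1$. In addition, each pair of voters is the supporter set of one candidate of quality $1/4$.

For $k=4$, every voter is $1$-cohesive, and her three pair candidates have total quality only $3/4$. Thus, value-JR and threshold-JR force $\pi[4]=\{a_1,\dots,a_4\}$. But then two voters approve nobody in $\pi[2]$, although they are $1$-cohesive for $k=2$.

### 3.1 The Slot Rule

Our rule considers candidates from best to worst and assigns them to numbered slots, leaving gaps for weaker but more popular candidates. Demands for size $k$ are to be met within the first $\lceil ek\rceil$ slots. However, a candidate who is needed for size $k$ looks for a place from slot $k$ onward, well ahead of this deadline. In this way, she also serves her supporters for some smaller sizes.

**Definition 3.2.** The *slot rule* starts with empty slots $1,2,3,\dots$ and processes the candidates in order of non-increasing quality. When $c$ is processed, let $U_c(k)$ be the set of supporters of $c$ who approve none of the candidates currently in slots $1,\dots,\lceil ek\rceil$. Let $k_c$ be the least integer $k\ge1$ with
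$$|U_c(k)|>\frac{n}{k+1}.$$
If there is no such integer, $c$ is skipped. Otherwise, $c$ is put into the first empty slot among $k_c,k_c+1,\dots$. The output lists the placed candidates in the order of their slots, followed by the skipped candidates.

The sets $U_c(k)$ shrink as $k$ grows, and for $k\ge n$ the condition only says that $U_c(k)\ne\emptyset$. Hence it suffices to test $k\le n$, and the rule runs in polynomial time.

We must show that no candidate is pushed past her deadline. For this, we use the following estimate, which is proved in Appendix A.

**Lemma 3.3.** *For every integer $b\ge1$, we have $\sum_{s=b}^{\lceil eb\rceil}\frac1{s+1}>1$.*

**Lemma 3.4.** *For every integer $b\ge1$, at least one of the slots $b,\dots,\lceil eb\rceil$ remains empty throughout the slot rule.*

*Proof.* Suppose not, and let $b$ be the smallest integer for which all these slots are occupied at the end. Then $b=1$ or slot $b-1$ remains empty, since otherwise $b-1$ would be a smaller counterexample.

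Let $c$ occupy a slot $s$ with $b\le s\le\lceil eb\rceil$. By definition, $k_c\le s$. Moreover, $k_c\ge b$, because a candidate with $k_c\le b-1$ would have been placed in slot $b-1$ at the latest. Therefore, the set $U_c(k_c)$ has two properties:

1. It contains more than $n/(k_c+1)\ge n/(s+1)$ voters, all of whom approve $c$.
2. None of its voters approves a candidate who was placed in slots $1,\dots,\lceil eb\rceil$ before $c$ was processed.

It follows that the sets $U_c(k_c)$ of the occupants of slots $b,\dots,\lceil eb\rceil$ are pairwise disjoint. By Lemma 3.3, they contain more than $n$ voters in total, a contradiction. ∎

**Theorem 3.5.** *Let $\pi$ be the output of the slot rule. For every integer $k\ge1$, every $c\in C$, and every $S\subseteq V[c]$ with $|S|>n/(k+1)$, some voter in $S$ approves a candidate in $\pi[\lfloor ek\rfloor]$ of quality at least $h_c$. In particular, $\pi$ has stretch at most $e$ for threshold-JR, value-JR, and reciprocal threshold-JR.*

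*Proof.* We first find such a candidate in slots $1,\dots,\lceil ek\rceil$. Consider the moment at which $c$ is processed. If a voter in $S$ approves a candidate in one of these slots, then that candidate was processed earlier and has quality at least $h_c$. Otherwise, $S\subseteq U_c(k)$, so $k_c$ exists and $k_c\le k$. By Lemma 3.4, $c$ herself is then placed no later than slot $\lceil ek_c\rceil\le\lceil ek\rceil$.

By Lemma 3.4 again, one of the first $\lceil ek\rceil$ slots remains empty. These slots therefore hold at most $\lceil ek\rceil-1=\lfloor ek\rfloor$ candidates, all of whom belong to $\pi[\lfloor ek\rfloor]$. ∎

Instead of lengthening the prefix, we can raise the quota.

**Corollary 3.6.** *For every $t\in[m]$, the prefix $\pi[t]$ of the slot rule meets the threshold-JR requirement of every group of at least $en/t$ voters.*

*Proof.* If such a group $S$ exists, then $t\ge e$, so $k=\lfloor t/e\rfloor\ge1$. We have $|S|\ge en/t>n/(k+1)$ and $\lfloor ek\rfloor\le t$, so Theorem 3.5 applies. ∎

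### 3.2 Ranked Ballots

Suppose now that there are no qualities and that each voter strictly ranks $C$. A set $W$ meets the *Rank-JR* demands for $k$ if the following holds for every $\rho\in[m]$: whenever at least $n/k$ voters have a common candidate among their top $\rho$, one of them has a member of $W$ among her top $\rho$ [2, 6].

**Corollary 3.7.** *For every profile of ranked ballots, a ranking with stretch at most $e$ for Rank-JR can be computed in polynomial time.*

*Proof.* For each $c\in C$ and $\rho\in[m]$, create a candidate $(c,\rho)$ of quality $1/\rho$, approved by the voters who have $c$ among their top $\rho$. Run the slot rule, replace each $(c,\rho)$ by $c$, and keep only the first occurrence of each candidate.

Suppose that at least $n/k$ voters have $c$ among their top $\rho$. By Theorem 3.5, one of them approves some $(c',\rho')$ with $\rho'\le\rho$ in the first $\lfloor ek\rfloor$ positions. She has $c'$ among her top $\rho$, and $c'$ is still in the first $\lfloor ek\rfloor$ positions after repetitions are deleted. ∎

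## 4 Price of Ranking

We now show that the slot rule is optimal. In the following instance, every group of a suitable size agrees on a candidate, and smaller groups agree on better candidates. For each relevant $k$, almost every voter then needs a representative of a certain quality. She can be given a much better one early, but such a candidate serves few voters per position. She can also be given a barely sufficient one, who soon has to be followed by another.

**Construction.** Fix an integer $N\ge2$, and let $r=N^2$ and $q=1+1/N$. For $j\in[r]$, set
$$k_j=N^{r-j}(N+1)^{j-1},$$
so that $k_{j+1}=qk_j$. Let $n=\prod_{j}k_j$. For every $j\in[r]$ and every set $S$ of $n/k_j$ voters, create one candidate of *grade* $j$ whose supporter set is $S$. We write $g(c)$ for the grade of $c$. Note that $m>k_r$.

A set $W$ *covers grade $j$* if fewer than $n/k_j$ voters approve no member of $W$ of grade at least $j$. For a ranking $\pi$, let $t_j$ be the least $t$ such that $\pi[t]$ covers grade $j$. Covering grade $j+1$ implies covering grade $j$, so $t_1\le\dots\le t_r$.

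Finally, let $p_j=\frac1{N(N+1)}$ for $j<r$ and $p_r=\frac1N$. These weights sum to $1$.

**Lemma 4.1.** *Every ranking satisfies $\sum_{j=1}^r p_j\,t_j/k_j\ge e\,(1-1/N)^3$.*

*Proof.* For $c\in\pi[t_r]$, let $s(c)$ be the least $j$ with $c\in\pi[t_j]$. We have $Np_j/k_j=1/k_j-1/k_{j+1}$ for $j<r$, and $Np_r/k_r=1/k_r$. Telescoping, and then using that $c$ has $n/k_{g(c)}$ supporters, we obtain
$$N\sum_{j=1}^r p_j\frac{t_j}{k_j}
=\sum_{c\in\pi[t_r]}\frac1{k_{s(c)}}
=\frac1n\sum_{i\in V}\ \sum_{c\in A_i\cap\pi[t_r]}q^{\,g(c)-s(c)}.\tag{1}$$

Call a voter *good* if, for every $j\in[r]$, she approves a candidate of grade at least $j$ in $\pi[t_j]$. Since $k_1\ge N^3$, at most $\sum_j n/k_j\le nr/k_1\le n/N$ voters are not good.

Let $i$ be a good voter. Then the integer intervals $\{s(c),\dots,g(c)\}$, taken over all $c\in A_i\cap\pi[t_r]$ with $s(c)\le g(c)$, cover $[r]$. An interval with $\lambda$ elements contributes to the inner sum in (1) the amount
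$$q^{\lambda-1}=\frac{e^{\lambda\ln q}}{q}\ \ge\ \frac{e\lambda\ln q}{q}\ \ge\ \frac{e\lambda N}{(N+1)^2},$$
where we used $e^x\ge ex$ and $\ln q\ge1-1/q=1/(N+1)$. The interval sizes add up to at least $r=N^2$, so the inner sum of voter $i$ is at least $eN^3/(N+1)^2$. Dividing (1) by $N$ gives
$$\sum_{j=1}^r p_j\frac{t_j}{k_j}\ \ge\ \Big(1-\frac1N\Big)\frac{eN^2}{(N+1)^2}\ \ge\ e\Big(1-\frac1N\Big)^3.\qquad∎$$

**Theorem 4.2.** *Let $\mathcal X$ be any notion in Table 1, and let $\alpha<e$. There is an instance on which every ranking, and every lottery over rankings, has stretch greater than $\alpha$ for $\mathcal X$.*

*Proof.* We complete the construction so that every set $W$ meeting the $\mathcal X$-demands for $k_j+1$ covers grade $j$. If $W$ does not cover grade $j$, there is a set $S$ of $n/k_j$ voters who approve no member of $W$ of grade at least $j$. These voters commonly approve a candidate $c\notin W$ of grade $j$. In each case, we show that $S$ witnesses a violation.

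*Threshold notions.* Give all candidates of a grade the same quality, strictly increasing with the grade and lying in $[k_r/(k_r+1),1]$. Then $|S|=n/k_j\ge n/((k_j+1)h_c)$, and $S$ has no representative of quality at least $h_c$. This violates reciprocal threshold-JR, as well as the other threshold notions with $\ell=1$.

*Value notions.* Give grade $j$ the quality $(m+1)^{j-r}$. All candidates of grade below $j$ together have quality less than $h_c$. Hence $S$ violates each value notion with $\ell=1$.

*Rank-JR.* Let each voter rank her approved candidates first, in order of decreasing grade. By symmetry, all voters approve the same number $\rho_j$ of candidates of grade at least $j$. Hence $S$ violates Rank-JR at the cutoff $\rho_j$.

Thus, $d_{\mathcal X}(\pi,k_j+1)\ge t_j$ for every ranking $\pi$. For any lottery, taking expectations in Lemma 4.1 yields an index $j$ with $\mathbb E[t_j]\ge e(1-1/N)^3k_j$. As $k_j/(k_j+1)\ge1-1/N$, the stretch is at least $e(1-1/N)^4$. This exceeds $\alpha$ for large $N$. ∎

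The constant in Corollary 3.6 is optimal as well. If every prefix $\pi[t]$ meets the threshold-JR requirement of all groups of at least $\alpha n/t$ voters, then $t_j\le\lceil\alpha k_j\rceil$ for all $j$. Lemma 4.1 gives $\alpha+1/k_1\ge e(1-1/N)^3$, and letting $N$ grow gives $\alpha\ge e$.

## 5 Rankings for PJR and EJR

We use two results of Boehmer et al. [4, Section 4]. First, for every $k\in[m]$, an expanding approvals rule, adapted from Aziz and Lee [3], computes in polynomial time a size-$k$ committee satisfying threshold-PJR+. This committee also satisfies threshold-PJR and value-PJR. Second, for every $k\in[m]$, some size-$k$ committee satisfies value-EJR.

Combining these with the classical bidding strategies [7] completes Table 1.

**Proposition 5.1.** *For each of threshold-PJR, threshold-PJR+, value-PJR, and value-EJR, every instance admits a ranking of stretch at most $4$ and a lottery of stretch at most $e$.*

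*Proof.* For real $x\ge1$, let $W_x$ be a committee of size $\min(\lfloor x\rfloor,m)$ that satisfies the axiom. Given an increasing unbounded sequence $x_0,x_1,\dots$, list $W_{x_0},W_{x_1},\dots$ and delete repetitions. The demands for $k\in[m]$ are met as soon as the first $W_{x_j}$ with $x_j\ge k$ has been listed.

For $x_j=2^j$, this takes fewer than $4k$ positions. For $x_j=e^{j+\xi}$, with $\xi$ uniform in $[0,1)$, it takes at most $\sum_{j:\,x_j<ek}x_j$ positions. The expectation of this sum is $\int_0^{1+\ln k}e^y\,dy<ek$. ∎

The idea behind the slot rule also applies to groups that claim several candidates, provided that no single group is a large part of the electorate.

**Theorem 5.2.** *For every integer $N\ge2$, every instance admits a ranking of stretch at most $e\cdot\frac N{N-1}$ for the value-EJR demands of groups with at most $n/(2N^2)$ voters.*

The proof, given in Appendix B, uses an exponential-time construction. The limiting constant $e$ is optimal, because the groups in the proof of Theorem 4.2 form an arbitrarily small fraction of the electorate.

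For threshold-PJR+, we note that groups entitled to many seats can receive nearly their full share without any stretch. The proof is also in Appendix B.

**Proposition 5.3.** *For every integer $N\ge1$, a ranking $\pi$ with the following property can be computed in polynomial time. If $t\in[m]$, $c\notin\pi[t]$, $S\subseteq V[c]$, and $x=t|S|/n\ge1$, then*
$$\big|C_{\cup S}\cap\pi[t]^{\ge h_c}\big|\ \ge\ \Big(1-\frac1N\Big)x-N\,(4+\log_2x).$$

## 6 Conclusion

For standard JR, not knowing the committee size costs nothing. For threshold-JR and value-JR, we showed that it costs exactly a factor of $e$ in the worst case, that a simple deterministic rule attains this factor, and that randomization does not help. The same holds for Rank-JR.

Two questions remain open. The first is whether a single ranking can achieve stretch $e$ for threshold-PJR or for unrestricted value-EJR, where our upper bound is $4$. The second concerns coarse grading scales. Our lower bound approaches $e$ only as the number of distinct qualities grows, and we do not know the optimal stretch for any fixed number of qualities greater than one.

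## A The Harmonic Estimate

*Proof of Lemma 3.3.* For $b=1$, the sum is $\frac12+\frac13+\frac14>1$. Let $b\ge2$. For every $j\ge3$, we have $(2j+1)(j-\frac37)\ge2j^2$, and hence
$$e^{1/j}\ \ge\ 1+\frac{2j+1}{2j^2}\ \ge\ 1+\frac1{j-3/7}\ =\ \frac{j+4/7}{j-3/7}.$$
The product of these inequalities over $j=b+1,\dots,\lceil eb\rceil+1$ telescopes to
$$\exp\Big(\sum_{s=b}^{\lceil eb\rceil}\frac1{s+1}\Big)\ \ge\ \frac{\lceil eb\rceil+11/7}{b+4/7}\ >\ e,$$
where the last step uses $11>4e$. ∎

## B Proofs for PJR and EJR

### B.1 Value-EJR for Small Groups

*Proof of Theorem 5.2.* Let $q=e^{1/N}$, $\theta=1-1/N$, and $\delta=1/(2N^2)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
$$\frac\theta N+\delta=\frac1N-\frac1{2N^2}\le1-\frac1q.\tag{2}$$

**Construction.** A *claim* is a pair $(S,T)$ with $1\le|S|\le\delta n$ and $\emptyset\ne T\subseteq C_{\cap S}$. Its *level* is the least integer $\lambda$ with $|T|\le\theta q^\lambda|S|/n$. We store claims in bins indexed by the integers. The *load* of a bin is the sum of $|T|$ over its claims, and bin $j$ is *heavy* if its load exceeds $\theta q^j/N$.

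Process all claims in order of non-increasing $h(T)$. Skip a claim $(S,T)$ of level $\lambda$ if $S$ intersects the group of a claim that is already stored in a bin of index at most $\lambda+N-1$. Otherwise, store it in the first bin among $\lambda,\lambda+1,\dots$ that is not heavy. At the end, list the sets $T$ of the stored claims in order of their bins, delete repetitions, and append the remaining candidates.

*Step 1: The bins of index at most $j$ have total load at most $q^j$.* A claim stored in bin $j$ has level at most $j$, so $|T|\le\delta q^j$. The bin was not heavy before its last claim arrived. By (2), its final load is therefore at most $q^j-q^{j-1}$. Summing over the bins proves the statement.

*Step 2: There are never $N$ consecutive heavy bins.* Suppose otherwise. Only finitely many bins are heavy, so there is some $b$ such that, at the end, bins $b,\dots,b+N-1$ are heavy and bin $b-1$ is not. Every claim in these $N$ bins has level at least $b$, since it would otherwise have been stored in bin $b-1$ at the latest. As none of these claims was skipped, their groups are pairwise disjoint.

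A claim in bin $j$ satisfies $|S|/n\ge|T|/(\theta q^j)$. Thus, the groups in each of the $N$ heavy bins contain more than $n/N$ voters in total. This is a contradiction.

*Step 3: The demands are met.* Let $S$ be $\ell$-cohesive for $k$, with $|S|\le\delta n$. Let $T$ consist of the $\ell$ best candidates in $C_{\cap S}$, and let $\lambda$ be the level of $(S,T)$. By the minimality of $\lambda$,
$$\theta q^{\lambda-1}\frac{|S|}n<\ell\le k\frac{|S|}n,$$
so $q^{\lambda-1}<k/\theta$.

Some claim $(S',T')$ with $S'\cap S\neq\emptyset$ and $h(T')\ge h(T)$ is stored in a bin of index at most $\lambda+N-1$. If $(S,T)$ was skipped, this follows from the processing order. Otherwise, $(S,T)$ itself is such a claim by Step 2.

By Step 1, all of $T'$ lies within the first $q^{\lambda+N-1}=eq^{\lambda-1}<ek/\theta$ positions. Every voter in $S'\cap S$ approves all of $T'$, and thus obtains quality at least $h(C_{\cap S}\mid\ell)$ from these positions. ∎

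### B.2 Threshold-PJR+ for Large Entitlements

*Proof of Proposition 5.3.* Build the ranking in batches: $N$ batches of size $1$, then $N$ of size $2$, then $N$ of size $4$, and so on. Each batch is a threshold-PJR+ committee for the instance restricted to the candidates not yet ranked. When too few candidates remain, append them as a last, incomplete batch.

Let $w=|S|/n$, so that $x=wt$. Let $B$ be the intended size of the batch containing position $t$. The batches of smaller size fill $N(B-1)<t$ positions, so $B\le t/N+1$ and $B\le t$.

The batches before the one containing position $t$ have total size at least $t-B$. Candidate $c$ was available to each of them and was not selected. By threshold-PJR+, such a batch of size $s$ contains at least $\lfloor ws\rfloor\ge ws-\min(1,ws)$ candidates from $C_{\cup S}$ of quality at least $h_c$.

Now sum $\min(1,ws)$ over the powers of two $s\le B$. The terms with $ws<1$ add up to less than $2$, and there are at most $1+\log_2x$ other terms. As each size occurs at most $N$ times, the number of representatives is at least
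$$w(t-B)-N(3+\log_2x)\ \ge\ x-\frac xN-1-N(3+\log_2x),$$
which implies the stated bound. ∎
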